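# The Convex Hull of the Single Node No-Split No-Merge Flow Set: Linear Description, Facets and Optimal Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

At a *no-split no-merge* (NSNM) node, every positive incoming flow must leave intact on an outgoing arc of its own. Davarnia, Richard, Içyüz-Ay and Taslimi described the convex hull of such flows in a lifted space, and in the original space for a few special cases. We give an explicit linear description in the original space for a single node with $n$ incoming arcs, $m$ outgoing arcs and arbitrary capacities. It consists of the bounds, flow balance and one family of *chain inequalities*. We separate over the entire hull with $\mathcal O((n+m)\log(n+m))$ arithmetic operations and comparisons, which is optimal in the worst case for algebraic computation trees. We also give a combinatorial condition that is necessary and sufficient for a chain inequality to define a facet. Finally, we exhibit capacities for which every linear extended formulation of the hull needs $\Omega(nm/\log(n+m))$ inequalities. The known lifted formulation therefore has optimal worst-case size up to a logarithmic factor.

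**Keywords:** Unsplittable node flows; Convex hull; Separation; Extension complexity.

## 1 Introduction

We determine the convex hull of the flows through a capacitated node at which flow can be rerouted but can be neither divided nor combined.

### 1.1 Motivation

A unit train keeps its composition when it passes a yard that cannot attach or detach cars. In a network model, the positive flows that enter such a yard must reappear, with the same values, on the arcs that leave it. Davarnia, Richard, Içyüz-Ay and Taslimi [5] named this the NSNM requirement. They observed that it is preserved when NSNM nodes are aggregated, so cuts for one node also apply to groups of nodes.

Their experiments show a tradeoff. Exact separation through a cut-generating linear program is slow on large networks, while their closed-form inequalities are quick to generate but close only part of the gap. This leads us to look for a complete family of inequalities with a fast separation algorithm.

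### 1.2 Literature Review

The closest earlier work is [5]. For a node with $n$ incoming and $m$ outgoing arcs, Proposition 3 of that paper expresses the hull as the projection of a polytope with $nm$ additional variables and $nm+n+m$ inequalities. Propositions 5–7 describe the hull in the original space when all capacities are equal, when one side has a single arc, and when $n=m=2$. For general capacities, [5] gives lifting procedures and a partial family of facets, the NSNM inequalities, which it separates in $\mathcal O(n^2m^2(n+m))$ time. Salemi and Davarnia [10] later solved a stochastic version of the network problem with decision diagrams. We know of no explicit description of the general hull in the original space.

Our inequalities combine majorization inequalities of the kind found in Hardy, Littlewood and Pólya [7] and Rado [9]. Kim, Tawarmalani and Richard [8] use majorization to convexify permutation-invariant sets, and Goemans [6] gives an extended formulation of size $\Theta(n\log n)$ for the permutahedron. Unequal capacities destroy the symmetry on which those constructions rest.

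We borrow three further ideas. Counting the occurrences of each value on both sides also underlies flow models of the *Same* constraint in constraint programming [3]. The step in our algorithm that spreads excess mass to neighboring values is a discrete relative of the shadow construction of Beiglböck and Juillet [2]; see also [1]. Our lower bounds use the rectangle covering method of Yannakakis [12] and a standard facet-counting argument for computation trees; compare [4, 13].

### 1.3 Contribution

Our main result, Proposition 4, describes the single node hull in the original variables for all $n$, $m$ and all capacities. Proposition 5 separates over it in $\mathcal O((n+m)\log(n+m))$ operations without solving a linear program. Proposition 6 computes the dimension of the face defined by each inequality of the new family.

Two lower bounds complement these results. Proposition 2 shows that the worst-case size of the extended formulation in [5] cannot be reduced by more than a logarithmic factor. Proposition 7 gives instances with $2^{\Omega((n+m)\log(n+m))}$ facets and shows that our separation time is optimal for algebraic computation trees. All results concern the single node set of [5], whose flows have lower bound zero. We report no computational experiments.

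**Notation.** We write $\mathcal{PS}$ for the convex hull of a set $\mathcal S$, and $s_+=\max\{s,0\}$. Logarithms have base 2. The *size* of a linear extended formulation is its number of inequalities.

## 2 Polyhedral Analysis

Proofs are collected in the Appendix. Let $N$ and $M$ be disjoint sets of $n\ge1$ incoming and $m\ge1$ outgoing arcs. We call them the two *sides*, and put $E=N\cup M$ and $p=n+m$. Arc $i\in N$ has flow $x_i$ and capacity $u_i>0$. Arc $j\in M$ has flow $y_j$ and capacity $v_j>0$. To treat both sides together, we write $z=(x;y)$ and $c=(u;v)$. The set under study is

$$
\mathcal S^{n,m}=\{z\in\mathbb R^E \mid 0\le z\le c,\ x\text{ and }y\text{ have the same multiset of positive entries}\}.
$$

As in [5], we may assume that $\max_i u_i=\max_j v_j$. We call the elements of $C=\{0\}\cup\{c_e\mid e\in E\}$ *levels*, and put $C_+=C\setminus\{0\}$ and $\mathcal S_C=\mathcal S^{n,m}\cap C^E$. We use two facts from [5, Propositions 1 and 12(i)]: $\mathcal{PS}^{n,m}$ is a polytope whose extreme points lie in $\mathcal S_C$, and its dimension is $p-1$.

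### 2.1 Extended Formulations

We first record a variant of the matching formulation of [5]. A *profile* is a family $\pi=(\pi_e)_{e\in E}$, where $\pi_e$ is a probability distribution on $C\cap[0,c_e]$, such that

$$
\sum_{i\in N}\pi_i(b)=\sum_{j\in M}\pi_j(b),\qquad\forall b\in C_+. \tag{1}
$$

Its *mean* is the vector with entries $\sum_b b\,\pi_e(b)$.

**Proposition 1.** *The profiles are exactly the families of coordinate distributions of random points of $\mathcal S_C$. In particular, $\mathcal{PS}^{n,m}$ is the set of means of profiles.*

The analogy with the permutahedron might suggest that an extended formulation of nearly linear size exists. The next result rules this out, even for small integer capacities.

**Proposition 2.** *Let $m\ge\max\{n,6\}$. Let the incoming capacities be $m-n+1,\dots,m$ and the outgoing capacities be $1,\dots,m$. Then every linear extended formulation of $\mathcal{PS}^{n,m}$ has size at least*

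$$
\frac{nm}{60(\log m+2)}-1 .
$$

The case $n>m$ follows by exchanging the sides. The bound applies in particular to every mixed integer formulation whose LP relaxation projects onto the hull.

### 2.2 Formulations in the Space of Original Variables

#### 2.2.1 Chain Inequalities.

A *block* is a triple $(t,l,I)$, where $l<t$ are levels and $I$ is a nonempty set of arcs, all on the same side and all of capacity at most $t$. We call $t$ the *peak* and $l$ the *threshold*. A *chain* is a sequence of blocks $(t_a,l_a,I_a)$, $a=1,\dots,q$, with $q\ge1$ and $t_1<\dots<t_q$. Different blocks may lie on different sides.

The *multipliers* of a chain are the solution of the triangular system

$$
\sum_{k=a}^q\lambda_k\,(t_a-l_k)_+=t_a,\qquad a=1,\dots,q. \tag{2}
$$

Its *chain inequality* is

$$
\sum_{a=1}^q\lambda_a\sum_{e\in I_a}(z_e-l_a)\ \le\ \sum_{i\in N}x_i. \tag{3}
$$

A chain is *reduced* if none of its multipliers is zero. Deleting the blocks with zero multipliers changes neither the other multipliers nor (3). Hence every chain inequality comes from a reduced chain.

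For a reduced chain and an arc $e$, let $A_e$ be the set of levels $s\le c_e$ such that

- (a) $s\ge l_a$ whenever $e\in I_a$;
- (b) $s\notin(l_a,t_a]$ whenever $I_a$ lies on the side of $e$ and $e\notin I_a$;
- (c) $s\in\{0,t_1,\dots,t_q\}$, or else $s<t_1$ and no threshold lies in $(0,t_1)$.

**Proposition 3.**

1. *The multipliers of every chain are nonnegative, and (3) is valid for $\mathcal{PS}^{n,m}$.*
2. *A chain is reduced if and only if, for every $a\ge2$, some $k\ge a$ has $0<l_k<t_a$.*
3. *For a reduced chain, a point $z\in\mathcal S_C$ satisfies (3) at equality if and only if $z_e\in A_e$ for all $e\in E$.*

#### 2.2.2 Convex Hull Description and Separation.

We now state the main result.

**Proposition 4.** *For all $n,m\ge1$ and all capacities,*

$$
\mathcal{PS}^{n,m}=\Big\{z\in\mathbb R^E\ \Big|\ 0\le z\le c,\ \ \sum_{i\in N}x_i=\sum_{j\in M}y_j,\ \ (3)\text{ holds for every chain}\Big\}.
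$$

The proof rests on the following sweep, whose input is a point $z$ with $0\le z\le c$. The number $r(t)$ that it computes can be read as a fractional number of trains of size $t$. The sweep creates such trains only when the smaller ones cannot supply the arcs seen so far.

For each side $\sigma\in\{N,M\}$, we keep an increasing list $\Lambda_\sigma$ of levels and a number $\nu_\sigma(b)$ for each $b\in\Lambda_\sigma$. Initially $\Lambda_\sigma=\{0\}$ and $\nu_\sigma(0)=0$. To *charge $w$ at $s$* means the following. If $s\in\Lambda_\sigma$, subtract $w$ from $\nu_\sigma(s)$. Otherwise, take the consecutive members $b^-<s<b^+$ of $\Lambda_\sigma$, and subtract

$$
w\,\frac{b^+-s}{b^+-b^-}\ \text{ from }\nu_\sigma(b^-)\qquad\text{and}\qquad w\,\frac{s-b^-}{b^+-b^-}\ \text{ from }\nu_\sigma(b^+).
$$

**Sweep.** For each $t\in C_+$, in increasing order, perform three steps.

1. On each side $\sigma$, append $t$ to $\Lambda_\sigma$ with $\nu_\sigma(t)=0$. Charge 1 at $z_e$ for every $e\in\sigma$ with $c_e=t$.
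2. On each side $\sigma$, while some $b\in\Lambda_\sigma$ with $0<b<t$ has $\nu_\sigma(b)<0$, put $w=-\nu_\sigma(b)$, delete $b$ from $\Lambda_\sigma$, and charge $w$ at $b$.
3. Put $r(t)=\max\{-\nu_N(t),-\nu_M(t)\}\ge0$, and let $\sigma$ be a side attaining the maximum. Add $r(t)$ to both $\nu_N(t)$ and $\nu_M(t)$. If $r(t)>0$, record the block $(t,l,I)$, where $l$ is the predecessor of $t$ in $\Lambda_\sigma$ and $I=\{e\in\sigma\mid c_e\le t,\ z_e>l\}$.

**Proposition 5.** *The separation problem for $\mathcal{PS}^{n,m}$ can be solved with $\mathcal O(p\log p)$ arithmetic operations and comparisons. If $z\notin\mathcal{PS}^{n,m}$ satisfies the bounds and flow balance, then the recorded blocks form a chain whose inequality (3) has the largest violation at $z$ among all chain inequalities.*

#### 2.2.3 Facet-Defining Inequalities.

Not every chain inequality defines a facet, and we do not claim that the sweep always returns one. We next determine which of them do.

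Fix a reduced chain whose inequality defines a nonempty face $F$, and put

$$
T_e=\{z_e\mid z\in F\cap\mathcal S_C\},\qquad T=\Big(\bigcup_{e\in E}T_e\Big)\setminus\{0\}.
$$

By Proposition 3, these sets can be found by bipartite matching. To test whether $s\in A_e$ belongs to $T_e$, replace $A_e$ by $\{s\}$ and join $i\in N$ to $j\in M$ when $A_i\cap A_j$ contains a positive level. Then ask for a matching that covers every arc $f$ with $0\notin A_f$.

We say that $t$ is *interior* to $T_e$ if $t\in T_e$ and $\min T_e<t<\max T_e$. Define

- $\varphi$ as the number of arcs $e$ with $|T_e|=1$;
- $\rho$ as the number of levels in $T$ that are interior to no $T_e$;
- $\kappa$ as the number of connected components not containing $0$ in the hypergraph with vertex set $T\cup\{0\}$ and edges $T_e$, $e\in E$.

**Proposition 6.** *If a reduced chain defines a nonempty face $F$, then*

$$
\dim(F)=p-\varphi-\rho+\kappa .
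$$

*In particular, its inequality is facet-defining if and only if $\varphi+\rho-\kappa=2$.*

The sets $A_e$ and the condition for being reduced involve only comparisons between levels. Whether a chain defines a facet therefore depends only on the ordering of the capacities, including ties.

**Example 1.** Take $u=(3,7,13)$ and $v=(5,11,13)$, as in [5, Example 3]. Naming arcs by their variables, consider the chain

$$
(3,0,\{x_1\}),\quad(7,0,\{x_1,x_2\}),\quad(11,3,\{y_2\}),\quad(13,3,\{y_2,y_3\}).
$$

System (2) gives $\lambda=(\frac{11}{14},\frac3{14},\frac3{40},\frac{13}{10})$. Multiplying (3) by 280 yields

$$
-220x_2-280x_3+385y_2+364y_3\le2247 .
$$

This is inequality (A45) of [5], which lies outside the closed-form families of that paper. The sets $T_e$ for $x_1,x_2,x_3$ are $\{0,3\}$, $\{0,7\}$, $\{0,11,13\}$. Those for $y_1,y_2,y_3$ are $\{0,3\}$, $\{3,7,11\}$, $\{3,13\}$. Thus $\varphi=\kappa=0$, and only 3 and 13 are counted by $\rho$. Proposition 6 confirms that the inequality defines a facet.

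**Proposition 7.** *For every $d\ge2$, there is an instance with $p=5d+1$ arcs and integer capacities at most $2d-1$ whose hull has at least $d!$ facets. Every algebraic computation tree with operations $+,-,\times,\div$ and sign tests that decides membership in this hull has depth $\Omega(p\log p)$.*

An NSNM or reverse NSNM inequality of [5] is specified by one subset of arcs and a bounded number of indices, so there are $2^{\mathcal O(p)}$ of them. On the instances of Proposition 7, they account for only a $2^{-\Omega(p\log p)}$ fraction of the facets.

## References

[1] M. Beiglböck, D. Hobson, and D. Norgilas. The potential of the shadow measure. arXiv:2008.09936, 2020.

[2] M. Beiglböck and N. Juillet. On a problem of optimal transport under marginal martingale constraints. *Annals of Probability*, 44:42–106, 2016.

[3] N. Beldiceanu, I. Katriel, and S. Thiel. Filtering algorithms for the Same constraint. In *Proceedings of CPAIOR*, pages 65–79, 2004.

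[4] M. Ben-Or. Lower bounds for algebraic computation trees. In *Proceedings of the 15th ACM Symposium on Theory of Computing*, pages 80–86, 1983.

[5] D. Davarnia, J.-P. P. Richard, E. Içyüz-Ay, and B. Taslimi. Network models with unsplittable node flows with application to unit train scheduling. *Operations Research*, 67:1053–1068, 2019. Statement numbers refer to the preprint.

[6] M. X. Goemans. Smallest compact formulation for the permutahedron. *Mathematical Programming*, 153:5–11, 2015.

[7] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 1934.

[8] J. Kim, M. Tawarmalani, and J.-P. P. Richard. Convexification of permutation-invariant sets and an application to sparse PCA. arXiv:1910.02573, 2019.

[9] R. Rado. An inequality. *Journal of the London Mathematical Society*, 27:1–6, 1952.

[10] H. Salemi and D. Davarnia. Solving unsplittable network flow problems with decision diagrams. arXiv:2301.01844, 2023.

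[11] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[12] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466, 1991.

[13] A. C. Yao and R. L. Rivest. On the polyhedral decision problem. *SIAM Journal on Computing*, 9:343–347, 1980.

# Appendix

## A Proofs

### A.1 Proof of Proposition 1

*Proof.* At a point of $\mathcal S_C$, each positive level occurs equally often on the two sides. Taking expectations gives (1).

Conversely, let $\pi$ be a profile, and let $r(b)$ be the common value in (1). Form a bipartite multigraph on $N\cup M$ with an edge $(i,j,b)$ of weight $\pi_i(b)\pi_j(b)/r(b)$ whenever $b>0$ and $\pi_i(b)\pi_j(b)>0$. The edges with label $b$ at a vertex $e$ have total weight $\pi_e(b)$, so the weights form a fractional matching. The bipartite matching polytope is integral [11, Chapter 18], so the weights are the edge probabilities of a random matching.

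Give flow $b$ to both ends of each selected edge $(i,j,b)$, and flow zero to the uncovered arcs. This is a random point of $\mathcal S_C$ with coordinate distributions $\pi_e$. The last assertion follows because $\mathcal{PS}^{n,m}$ is the convex hull of $\mathcal S_C$. □

### A.2 Proof of Proposition 2

*Proof.* Put $h=\min\{n,\lfloor m/3\rfloor\}$. Then $h\ge n/5$ and $m-2h-1\ge m/6$. The argument has four steps.

**(1) A face and its valid inequalities.** Label the $h$ largest incoming arcs $1,\dots,h$, so that arc $a$ has capacity $U_a=m-h+a$. Label each outgoing arc by its capacity. Setting the other incoming flows to zero defines a face on which $\sum_jy_j/j\le h$ is valid. Let $F$ be the subface where equality holds. At a point of $F\cap\mathcal S^{n,m}$, exactly $h$ outgoing arcs carry flow and all of them are full. Hence $x_1,\dots,x_h$ are distinct positive integers, and $y_j$ equals $j$ if $j$ is among them and zero otherwise.

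Let $w$ be a binary word of length $k\in\{1,\dots,h\}$, let $I=\{a\le k\mid w_a=1\}$, and let $l\in\{h+1,\dots,m-h\}$. Define the affine function

$$
f_{w,l}(z)=\sum_{l<j\le U_k}\Big(1-\frac lj\Big)y_j-\sum_{a\in I}(x_a-l).
$$

Since $x_a\le U_k$ for $a\in I$, on $F\cap\mathcal S^{n,m}$ we have

$$
f_{w,l}(z)=\sum_{a\in I}(l-x_a)_++\sum_{a\notin I:\ x_a\le U_k}(x_a-l)_+ . \tag{4}
$$

Thus $f_{w,l}\ge0$ on $F$.

**(2) Points of the face.** Let $\omega\in\{0,1\}^h$, let $i$ satisfy $\omega_i=0$, and let $s\in\{h+1,\dots,m-h-1\}$. Put $x_i=s$. For $a\ne i$, put $x_a=U_a$ if $\omega_a=1$ and $x_a=a$ otherwise. These values are distinct and respect the capacities, so they determine a point $z(\omega,i,s)\in F$.

For any position $i$, write $\omega^{(i)}$ for the word $\omega_1\cdots\omega_{i-1}1$. Then

$$
f_{w,l}(z(\omega,i,s))=0\quad\text{if $w$ is a prefix of $\omega$ and }l\ge s, \tag{5}
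$$

$$
f_{\omega^{(i)},l}(z(\omega,i,s))=(l-s)_+ . \tag{6}
$$

Indeed, in both cases an arc $a\neq i$ contributes nothing to (4). If $\omega_a=0$, then $a\notin I$ and $x_a<l$. If $\omega_a=1$, then either $a\in I$ and $x_a>l$, or $a>k$ and $x_a>U_k$. Arc $i$ contributes zero in (5) and $(l-s)_+$ in (6).

**(3) Reduction to rectangles.** Consider the matrix with rows $(w,l)$, columns $(\omega,i,s)$ and entries $f_{w,l}(z(\omega,i,s))$. Suppose that the hull has an extended formulation of size $R$. Adding equations gives one for $F$.

By Farkas' lemma, each $f_{w,l}$ agrees on the lifted polyhedron with a nonnegative combination of the $R$ slack functions and the constant 1. Choosing a lift of each column point writes the matrix as a sum of $R+1$ nonnegative matrices of rank at most one. As in [12], its positive entries are therefore covered by $R+1$ *rectangles*, that is, submatrices with only positive entries.

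Call the entry in row $(\omega^{(i)},s+1)$ and column $(\omega,i,s)$ *critical*. By (6), it equals 1. There are $h2^{h-1}(m-2h-1)$ critical entries.

**(4) Critical entries in one rectangle.** Fix a rectangle. Let $X(\omega)$ be the number of its critical entries whose column has first component $\omega$. These entries have distinct positions $i$. Otherwise the rectangle would contain a row $(\omega^{(i)},s+1)$ and a column $(\omega,i,s')$ with $s'>s$, and their entry is zero by (6).

Say that position $i$ is *$s$-active* for $\omega$ if the rectangle has a row $(\omega^{(i)},l)$ with $l\ge s$. Suppose that $X(\omega)>0$, and let $s_0$ be the least value of $s$ among the entries counted. All their positions are $s_0$-active. Moreover, every $s_0$-active position $i$ has $\omega_i=0$. If not, $\omega^{(i)}$ would be a prefix of $\omega$, and (5) would give a zero of the rectangle in the column that defines $s_0$.

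Now choose $\omega$ uniformly at random and reveal its bits in order. For fixed $s$, whether $i$ is $s$-active is determined before $\omega_i$ is revealed. The probability that at least $k$ positions are $s$-active and that the first $k$ of them all carry a zero is therefore at most $2^{-k}$. A union bound over $s$ gives

$$
\mathbb E[X]=\sum_{k\ge1}\Pr(X\ge k)\le\sum_{k\ge1}\min\{1,m2^{-k}\}\le\log m+2 .
$$

Each rectangle thus contains at most $2^h(\log m+2)$ critical entries. Hence

$$
R+1\ge\frac{h(m-2h-1)}{2(\log m+2)}\ge\frac{nm}{60(\log m+2)}.\qquad\square
$$

### A.3 Proof of Proposition 3

*Proof.* For an arc $e$, a side $\sigma$ and $s\ge0$, define

$$
L_e(s)=\sum_{a:\,e\in I_a}\lambda_a(s-l_a),\qquad g_\sigma(s)=\sum_{a:\,I_a\subseteq\sigma,\ s\le t_a}\lambda_a(s-l_a)_+,\qquad G=g_N+g_M .
$$

We keep this notation in the remaining proofs. The left-hand side of (3) is $\sum_eL_e(z_e)$. Also $g_\sigma(0)=0$, and (2) says that $G(t_a)=t_a$.

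*Part 1.* For $s>0$, put $\psi_a(s)=\sum_{k\ge a}\lambda_k(1-l_k/s)_+$, so that $\psi_a(t_a)=1$. We have $\lambda_q>0$ and, for $a\ge2$,

$$
\lambda_{a-1}\Big(1-\frac{l_{a-1}}{t_{a-1}}\Big)=\psi_a(t_a)-\psi_a(t_{a-1}). \tag{7}
$$

If $\lambda_a,\dots,\lambda_q\ge0$, then $\psi_a$ is nondecreasing, and (7) gives $\lambda_{a-1}\ge0$. By induction, all multipliers are nonnegative.

Put $t_0=0$. For $s\in(t_{a-1},t_a]$ we have $G(s)=s\psi_a(s)\le s$, and for $s>t_q$ we have $G(s)=0$. Hence

$$
G(s)\le s,\qquad\forall s\ge0. \tag{8}
$$

Next, $e\in I_a$ implies $c_e\le t_a$. For $e\in\sigma$ and $0\le s\le c_e$, it follows that

$$
g_\sigma(s)-L_e(s)=\sum_{a:\,e\in I_a}\lambda_a(l_a-s)_++\sum_{a:\,I_a\subseteq\sigma\setminus\{e\},\ s\le t_a}\lambda_a(s-l_a)_+\ \ge0 . \tag{9}
$$

Let $z\in\mathcal S^{n,m}$. Any function that vanishes at zero has the same sum over the entries of $x$ as over those of $y$. Therefore

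$$
\sum_{i\in N}x_i-\sum_{e\in E}L_e(z_e)=\sum_{\sigma}\sum_{e\in\sigma}\big(g_\sigma(z_e)-L_e(z_e)\big)+\frac12\sum_{e\in E}\big(z_e-G(z_e)\big). \tag{10}
$$

Every term on the right is nonnegative, which proves validity.

*Part 2.* Suppose that $\lambda_a,\dots,\lambda_q>0$ and $0<s<t_a$. Comparing terms shows that

$$
\psi_a(s)<1\quad\Longleftrightarrow\quad 0<l_k<t_a\text{ for some }k\ge a. \tag{11}
$$

Taking $s=t_{a-1}$ and using (7) proves the claim by downward induction on $a$.

*Part 3.* For a reduced chain, Part 2 and (11) show that $G(s)<s$ strictly between consecutive peaks. They also show that, for $0<s<t_1$, we have $G(s)=s$ exactly when no threshold lies in $(0,t_1)$. So condition (c) is equivalent to $G(s)=s$. Conditions (a) and (b) together are equivalent to equality in (9). Thus, for $e\in\sigma$,

$$
A_e=\{s\in C\cap[0,c_e]\mid L_e(s)=g_\sigma(s),\ G(s)=s\}, \tag{12}
$$

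and the claim follows from (10). □

### A.4 Proof of Proposition 4

*Proof.* Proposition 3 gives one inclusion. For the other, we analyze the sweep at an arbitrary point $z$ that satisfies the bounds and flow balance.

**(1) Invariants.** We claim that, after stage $t$, each arc $e$ with $c_e\le t$ has a probability distribution $\pi_e$ on $C\cap[0,c_e]$ with mean $z_e$, such that the following hold on each side $\sigma$. Here $\mu_\sigma(b)=\sum_{e\in\sigma:\,c_e\le t}\pi_e(b)$.

- (I1) For each level $b$ with $0<b\le t$, the difference $r(b)-\mu_\sigma(b)$ equals $\nu_\sigma(b)$ if $b\in\Lambda_\sigma$, and equals zero otherwise.
- (I2) For each $s\in\Lambda_\sigma$, no $\pi_e$ with $e\in\sigma$ has mass both strictly below and strictly above $s$.
- (I3) For each level $b$ with $0<b\le t$, we have $\mu_\sigma(b)\le r(b)$.

We argue by induction on the stages. During stage $t$, call the arcs of capacity $t$ *new*, and read $r(t)$ as zero until Step 3. The distributions of the older arcs will not be changed.

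Appending $t$ preserves (I1) and (I2), because the older distributions are supported below $t$. Give each new arc the one-point or two-point distribution prescribed by its charge in Step 1. This distribution has mean $z_e$, and (I1) and (I2) still hold.

Consider the deletion of $b$ in Step 2. By (I1), $w=\mu_\sigma(b)-r(b)$. By (I3) for the preceding stage, the older arcs have total mass at most $r(b)$ at $b$. The new arcs therefore have total mass at least $w$ there. Remove total mass $w$ at $b$ from the new arcs, and let each of them move its removed mass to the list neighbors $b^-$ and $b^+$ in the proportions of the charge.

This operation preserves means. It respects capacities because $b^+\le t$. It makes $\mu_\sigma(b)=r(b)$, so (I1) is preserved. By (I2), a distribution with mass at $b$ was supported in $[b^-,b^+]$. This remains true after the move, and no member of the new list lies strictly between $b^-$ and $b^+$. Hence (I2) is preserved as well.

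When Step 2 ends, $\nu_\sigma(b)\ge0$ for all list members $b$ with $0<b<t$. Step 3 preserves (I1) and makes $\nu_\sigma(t)\ge0$. This gives (I3) and completes the induction.

**(2) The recorded blocks.** Suppose that $(t,l,I)$ is recorded on side $\sigma$. At the end of that stage, $\nu_\sigma(t)=0$ and no member of $\Lambda_\sigma$ lies strictly between $l$ and $t$. By (I1), $\mu_\sigma(b)=r(b)$ for $l<b\le t$. By (I2), the function $s\mapsto(s-l)_+$ is affine on the support of each $\pi_e$ on that side. Therefore

$$
\sum_{e\in I}(z_e-l)=\sum_{e\in\sigma:\,c_e\le t}(z_e-l)_+=\sum_{l<b\le t}\mu_\sigma(b)(b-l)=\sum_{l<b\le t}r(b)(b-l). \tag{13}
$$

The last sum is positive, so $I\ne\emptyset$ and the recorded triple is indeed a block.

**(3) Conclusion.** From now on, $\pi$ and $\mu$ denote the values at the end of the sweep. If no block is recorded, then $r=0$, and (I3) gives $z=0\in\mathcal{PS}^{n,m}$. Otherwise the recorded blocks form a chain whose peaks are the levels with $r(b)>0$. Multiplying (13) by the multipliers and summing gives

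$$
\sum_{e\in E}L_e(z_e)=\sum_{b\in C_+}r(b)G(b)=\sum_{b\in C_+}b\,r(b). \tag{14}
$$

Suppose that $z$ satisfies the inequality of this chain. By (14) and flow balance, on each side $\sigma$,

$$
\sum_{b\in C_+}b\,r(b)\le\sum_{e\in\sigma}z_e=\sum_{b\in C_+}b\,\mu_\sigma(b).
$$

Together with (I3), this forces $\mu_N(b)=r(b)=\mu_M(b)$ for all $b\in C_+$. Thus $\pi$ is a profile with mean $z$, and Proposition 1 gives $z\in\mathcal{PS}^{n,m}$. □

### A.5 Proof of Proposition 5

*Proof.* Check the bounds and flow balance, and then run the sweep. By Section A.4, $z$ lies outside the hull exactly when a chain is recorded and its inequality is violated. For an arbitrary chain, (9), (I3) and (8) give

$$
\sum_eL_e(z_e)=\sum_e\sum_{b\in C}\pi_e(b)L_e(b)\le\sum_\sigma\sum_{b\in C_+}\mu_\sigma(b)g_\sigma(b)\le\sum_{b\in C_+}r(b)G(b)\le\sum_{b\in C_+}b\,r(b).
$$

By (14), the recorded chain attains this bound. It therefore has the largest violation.

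We next count operations. The distributions $\pi_e$ are not computed, and a recorded block is stored only by its peak, threshold and side. Sort the capacities, and keep each list in a balanced search tree. Each level is inserted once and deleted at most once on each side, so there are at most $3p$ charges. A charge takes $\mathcal O(\log p)$ operations and changes at most two values of $\nu_\sigma$. We push a level onto a stack when it becomes eligible for Step 2. The sweep thus takes $\mathcal O(p\log p)$ operations.

To write out (3), scan the levels downward. For each side, keep the pairs $(\lambda_k,\lambda_kl_k)$ of the blocks already scanned in a balanced tree that is keyed by $l_k$ and supports prefix sums. At a peak $t_a$, compute

$$
\lambda_a=\frac{t_a-\sum_{k>a:\ l_k<t_a}\lambda_k(t_a-l_k)}{t_a-l_a}
$$

from the two trees, and insert the block. After processing a level $t$ in this way, consider each arc $e$ with $c_e=t$. The blocks containing $e$ are exactly those in the tree of its side with key less than $z_e$, so one prefix query gives both coefficients of $L_e$. This scan also takes $\mathcal O(p\log p)$ operations. □

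### A.6 Proof of Proposition 6

*Proof.* Call a profile *admissible* if each $\pi_e$ is supported in $A_e$. By Propositions 1 and 3, the admissible profiles are exactly the families of coordinate distributions of random points of $F\cap\mathcal S_C$. Hence $F$ is the set of their means, and in each of them $\pi_e$ is supported in $T_e$. The uniform distribution on $F\cap\mathcal S_C$ gives an admissible profile $\pi^*$ in which every $\pi_e^*$ has support exactly $T_e$.

**(1) Linear forms that are constant on $F$.** Use the coordinates $\pi_e(b)$ with $b\in T_e$. Since $\pi^*$ is positive in all of them, the affine hull of the admissible profiles is defined by (1) and the equations $\sum_b\pi_e(b)=1$. A form $\sum_{i\in N}\alpha_ix_i-\sum_{j\in M}\alpha_jy_j$ is constant on $F$ if and only if, as a function of $\pi$, it lies in the row space of these equations. This means that there exist $\gamma\in\mathbb R^E$ and $\eta:T\cup\{0\}\to\mathbb R$ with $\eta(0)=0$ such that

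$$
\alpha_eb-\gamma_e=\eta(b),\qquad\forall e\in E,\ b\in T_e. \tag{15}
$$

Let $W$ be the space of solutions $(\alpha,\gamma,\eta)$ of (15). Let $H$ be the space of functions $\eta$ that vanish at zero and are affine on every $T_e$. Given $\eta\in H$, the pair $(\alpha_e,\gamma_e)$ is determined when $|T_e|\ge2$, and has one degree of freedom when $|T_e|=1$. Thus $\dim W=\varphi+\dim H$.

The solutions with $\alpha=0$ correspond to the functions $\eta$ that vanish at zero and are constant on every $T_e$. They form a space of dimension $\kappa$. Projecting $W$ onto $\alpha$ gives

$$
p-\dim(F)=\varphi+\dim H-\kappa .
$$

It remains to show that $\dim H=\rho$.

**(2) The bound $\dim H\le\rho$.** Suppose that a nonzero $\eta\in H$ vanishes at the $\rho$ levels of $T$ that are interior to no $T_e$. After a change of sign if necessary, its maximum is positive. The largest level $t$ attaining this maximum is then interior to some $T_e$. So $\eta(t)$ is a proper convex combination of the value at a smaller level, which is at most $\eta(t)$, and the value at a larger level, which is less than $\eta(t)$. This is impossible. Hence restriction to those $\rho$ levels is injective on $H$.

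**(3) A consistency property.** Suppose that $t$ is interior to both $T_e$ and $T_f$, where $e\ne f$. Put $w=\min\{c_e,c_f\}$, so that $0<t<w$. We claim that

$$
T_e\cap[0,w]=T_f\cap[0,w]. \tag{16}
$$

First let $e$ and $f$ lie on the same side $\sigma$. Choose $s\in T_e$ and $s'\in T_f$, both below $t$. By (9) and (12), the affine function $L_e-L_f$ vanishes at $t$, is nonnegative at $s$, and is nonpositive at $s'$. It is therefore identically zero. By (12), $A_e$ and $A_f$ agree on $[0,w]$.

Take $b\in T_e\cap[0,w]$ with $b\ne t$. Move a small mass $\epsilon>0$ of $\pi^*_e$ from $b$ to $t$, and the same mass of $\pi_f^*$ from $t$ to $b$. The result is an admissible profile, so $b\in T_f$. Exchanging $e$ and $f$ proves (16).

Now let $e$ and $f$ lie on opposite sides. By (8) and (9),

$$
L_e(s)+L_f(s)\le g_N(s)+g_M(s)\le s,\qquad 0\le s\le w,
$$

with equality throughout at $t$. The affine function $s-L_e(s)-L_f(s)$ is nonnegative on $[0,w]$ and vanishes at an interior point, so it is identically zero. Hence (8), and (9) for both arcs, are equalities on $[0,w]$. By (12), every level $b\le w$ lies in $A_e\cap A_f$. Moving a small mass from $t$ to $b$ in both $\pi_e^*$ and $\pi_f^*$ gives an admissible profile. Thus $b\in T_e\cap T_f$, which proves (16) in this case too.

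**(4) The bound $\dim H\ge\rho$.** As a subspace of $\mathbb R^T$, $H$ is defined by one linear equation for each triple of consecutive elements of a set $T_e$. In the situation of Step (3), the set belonging to the arc of capacity $w$ has an element in $(t,w]$. By (16), $t$ then has the same predecessor and the same successor in $T_e$ and in $T_f$. Each level is therefore the middle element of at most one triple. There are $|T|-\rho$ such middle elements, so $\dim H\ge\rho$.

This proves the dimension formula. The facet criterion follows from $\dim(\mathcal{PS}^{n,m})=p-1$. □

### A.7 Proof of Proposition 7

*Proof.* For $s=1,\dots,d$, take an incoming arc $e_s$ of capacity $2d-s$, an incoming arc $f_s$ of capacity $d$, and three outgoing arcs of capacity $s$. Add one outgoing arc $o$ of capacity $2d-1$. There are $5d+1$ arcs, and $C=\{0,1,\dots,2d-1\}$. Order the following blocks by their peaks:

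$$
\begin{aligned}
&(s,\ 0,\ \{j\in M\mid v_j\le s\}), && s=1,\dots,d-1,\\
&(2d-s,\ s-1,\ \{e_s,\dots,e_d,f_s,\dots,f_d\}), && s=2,\dots,d,\\
&(2d-1,\ d,\ \{o\}).
\end{aligned}
$$

Every positive level is a peak. The block with peak $2d-2$ has threshold 1, and the last block has a positive threshold, so the chain is reduced by Proposition 3. Conditions (a)–(c) give

$$
A_{e_s}=\{s-1,s,2d-s\},\qquad A_{f_s}=\{s-1,s\},\qquad A_o=\{d,\dots,2d-1\},
$$

and $A_j=\{0,v_j\}$ for every other outgoing arc $j$.

We show that $T_e=A_e$ for every arc. Start with flow $s$ on both $e_s$ and $f_s$, and change at most one incoming flow to another value in its set $A_e$. Each value in $\{1,\dots,d\}$ then occurs at most three times. At most one flow exceeds $d$, and at least one flow is $d$ or more. Route a largest flow to $o$, and every other positive flow $s$ to its own arc of capacity $s$.

By Proposition 3, the resulting points lie on the face. They realize all the listed values for the incoming arcs and for $o$. In the starting solution, each group of three outgoing arcs has both a full arc and an empty arc. Permuting the arcs within the groups realizes the remaining values.

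No $T_e$ is a singleton, so $\varphi=0$. The sets $T_{f_s}$ and $T_o$ connect all levels, so $\kappa=0$. Each $s\in\{1,\dots,d-1\}$ is interior to $T_{e_s}$, and each level strictly between $d$ and $2d-1$ is interior to $T_o$. The levels $d$ and $2d-1$ are interior to no set, so $\rho=2$. By Proposition 6, the face is a facet. The arcs $f_1,\dots,f_d$ have equal capacities and distinct sets $T_{f_s}$, so permuting them gives $d!$ distinct facets.

Finally, consider a computation tree of depth $D$ that decides membership. Restrict its inputs to the flow balance hyperplane, in which the hull is full-dimensional, and discard the unreachable nodes. There are at most $3^D$ internal nodes. Each computes or tests a quotient of two polynomials of degree at most $2^D$. Let $Q$ be the product of all these polynomials that are not identically zero, so that $\deg Q\le2\cdot6^D$.

Near any point where $Q\ne0$, all inputs follow the same path and receive the same answer. Hence $Q$ vanishes on every facet, and is divisible by the affine polynomial that defines it. It follows that $d!\le2\cdot6^D$, so $D=\Omega(d\log d)=\Omega(p\log p)$. □
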